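\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Boosting Decision Stumps Forever:\\ The Exact Asymptotic Margin and Error}
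\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When boosting is never stopped, it fits every training label, including the noisy ones. For decision stumps on the real line the outcome is the nearest neighbor rule, but the limiting error in higher dimensions has remained unknown. We determine it for the maximum margin classifier on $n$ samples with $d$ independent features, whenever both $d$ and $n/d$ are large. The margin is an explicit constant times $\sqrt d/n$, and the classifier behaves like a fixed additive function plus independent Gaussian noise. The function and the noise level solve a convex program that depends on neither $n$ nor $d$. If the labels come from a stump and are flipped with probability $p$, then the excess error is $p^{9/4+o(1)}$ as $p\to0$.
\end{abstract}

\section{Introduction}

Boosting builds a weighted vote of simple classifiers, one round at a time~\citep{FS97}. If it continues after the training error has reached zero, it goes on to enlarge the margins of the training examples~\citep{SFBL98}. AdaBoost eventually attains at least half of the largest possible minimum margin, and standard variants come arbitrarily close to the maximum~\citep{RW05,Tel13}.

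On noisy data, such a classifier fits every incorrect label. Early stopping avoids this and gives consistency~\citep{BT07}. What is lost by not stopping is an old question~\citep{GS98,Jiang02,Bre04}: \emph{to what value does the error of boosting forever converge as the sample grows?}

In one dimension the answer is simple. A vote of decision stumps that splits at midpoints and fits the sample is the nearest neighbor rule (see~\citealp{Jiang02}), whose error was found by \citet{CH67}. In higher dimensions, fitting the sample no longer determines the classifier. \citet{MW08} and \citet{WOBM17} studied this case experimentally. They argue that boosting can confine the effect of noisy labels to tiny regions, and they report that stumps do this less well than large trees. To our knowledge, the limiting error has not been identified in more than one dimension, even for stumps. We identify it in the following model.

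\begin{definition}[Data model]
Let $x=(x^1,x^2,\dots)$ have independent coordinates, uniform on $[0,1)$. The label $y\in\{\pm1\}$ satisfies $\P[y=1\mid x]=\eta(x)$, where $\eta$ is any measurable function with values in $[\eta_0,1-\eta_0]$ for some $\eta_0>0$. The learner receives $n$ i.i.d.\ examples $(x_i,y_i)$ and sees their first $d$ coordinates.

The class $\DS_d$ of \underline{decision stumps} consists of the functions $\pm(2\cdot\ind\{x^j\ge t\}-1)$ with $j\le d$ and $t\in\R$. For a voting classifier $F\in\conv(\DS_d)$ we write
\[
\gamma(F)=\min_{i\le n}y_iF(x_i),\qquad \gamma^*=\max_F\gamma(F),\qquad \er(F)=\P[yF(x)\le0].
\]
\end{definition}

Stumps only use the order of the values in each coordinate, so the model covers independent features with arbitrary continuous distributions.

\paragraph{The Limiting Margin and Error.}
Let $\cA$ be the closure in $L_2$ of the additive functions $\sum_{j\le k}g_j(x^j)$, $k\ge1$. Let $G$ be a standard Gaussian, independent of everything else. For $g\in\cA$ and $s>0$, put
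\begin{equation}\label{eq:Psi}
\Psi(g,s)=\frac{\E\,(1-yg(x)-sG)_+^2}{s}.
\end{equation}
This convex function has a unique minimizer $(g^*,s^*)$, with value $\Psi^*>0$ (Lemma~\ref{lem:program}). Our main result is that the minimizer describes the maximum margin classifier.

\begin{theorem}\label{thm:main}
There is a universal constant $\tau>0$ for which the following holds. Let $d\to\infty$, $n/d\to\infty$ and $\eps_n\downarrow0$. Then, in probability,
\[
\frac{n}{\sqrt d}\,\gamma^*\to\frac{8\tau}{\Psi^*}
\qquad\text{and}\qquad
\sup_{F:\,\gamma(F)\ge(1-\eps_n)\gamma^*}\Big|\er(F)-\P[yg^*(x)+s^*G\le0]\Big|\to0.
\]
\end{theorem}

No further relation between $n$ and $d$ is needed. In particular, for any prescribed accuracy, the formulas hold to that accuracy in every sufficiently large \emph{fixed} dimension as $n\to\infty$. The constant $\tau$ is defined in Section~\ref{sec:noise} and does not affect the error.

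Exact asymptotics for boosting were previously obtained by \citet{LS22}, in a model where the base hypotheses are Gaussian features and their number is proportional to $n$. \citet{CKLG22} prove rates for features satisfying weaker moment assumptions. Stumps lie outside these models, as a sample distinguishes about $nd$ of them and those on a common coordinate are strongly correlated. Concerning the margin, \citet{CLZ26} showed that the $\gamma$-VC dimension~\citep{AGHM23} of $\DS_d$ is $\sqrt d/\gamma$ up to a logarithmic factor when $d\le\gamma^{-2}$. Thus $\sqrt d/n$ is, up to that factor, the best margin with which some $n$ points admit all labelings. Theorem~\ref{thm:main} gives the margin of a random sample, including the leading constant.

\paragraph{Label Noise.}
For uniform label noise the program has only two real unknowns. Let $\phi$ and $\Phi$ be the Gaussian density and distribution function, and let $m(a)=a\Phi(a)+\phi(a)$.

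\begin{theorem}\label{thm:curve}
Suppose that $y$ is a fixed stump, possibly constant, flipped independently with probability $p\in(0,1/2)$. Then the limiting error in Theorem~\ref{thm:main} is $p+(1-2p)\cE(p)$. Here $\cE(p)=\Phi(-u)$, and $(t,u)\in(0,\infty)\times\R$ is the unique solution of
\begin{equation}\label{eq:system}
(1-p)\,m(t-u)=p\,m(t+u),\qquad 2t=\frac{\Phi(t-u)}{m(t-u)}+\frac{\Phi(t+u)}{m(t+u)}.
\end{equation}
Moreover, $\cE(p)=p^{9/4+o(1)}$ as $p\to0$.
\end{theorem}

The quantity $\cE(p)$ is the limiting probability of disagreeing with the noiseless label. For the nearest neighbor rule this probability is $p$. Solving~\eqref{eq:system} numerically shows that the two rules are remarkably close at moderate noise, although boosting is polynomially better at low noise.
\begin{center}
\begin{tabular}{c|cccccc}
$p$&0.01&0.05&0.1&0.2&0.3&0.4\\\hline
$\cE(p)$&0.005&0.043&0.098&0.205&0.307&0.405
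\end{tabular}
\end{center}

\paragraph{Approximate Margin Maximization.}
AdaBoost itself, run with the best stump in every round, is only guaranteed a constant fraction of $\gamma^*$. We do not obtain its exact error, but we show that its excess error stays bounded away from zero however large $d$ is within our range.

\begin{theorem}\label{thm:approx}
Suppose that $\eta$ is not almost surely $1/2$. For every $\kappa\ge1$ there is $c=c(\kappa,\eta)>0$ with the following property. If $d\to\infty$ and $n/d\to\infty$, then with probability tending to one, every $F$ with $\gamma(F)\ge\gamma^*/\kappa$ has $\er(F)\ge\E\min\{\eta,1-\eta\}+c$.
\end{theorem}

Fitting the noise is not by itself the cause of this loss. Take $\eta\equiv1-p$ and average the $d$ one-dimensional nearest neighbor rules. After normalization, this is a vote of stumps that fits the sample with margin of order $1/n$, and by Chebyshev's inequality its error tends to the Bayes error $p$. The excess error comes with the additional factor $\sqrt d$ in the margin.

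Our proofs need independent coordinates and large $d$. The exact limit for dependent features, for small fixed $d\ge2$, and for deeper trees remains open.

\subsection{Overview of Techniques}

Rescale a voting classifier to have margin one. It is then an additive function, and maximizing the margin amounts to minimizing its total variation, which we write as $rn/\sqrt d$. We split the function as $g+h$. The part $g$ has so few jumps that $o(n)$ bits describe it, so it cannot adapt to the noise. The part $h$ is a sum of $d$ uniformly small terms, so on a fresh point it resembles $sG$ with $s=\|h\|_2$.

Next we replace the values $h(x_i)$ by Gaussians, simultaneously for all $h$. We use the soft-minimum interpolation known from universality proofs~\citep{CarHu06,Cha06,MS22}. The additional difficulty is that $g$ depends on the same coordinates as $h$ and need not be Gaussian at all. We therefore interpolate conditionally on the cells on which $g$ is constant.

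In the Gaussian model we apply Gordon's inequality, in the manner of \citet{KZSS21} and \citet{ZKSSS22}. Roughly, the sample can be fitted exactly when $n\,\E(1-yg-sG)_+^2$ is at most the squared correlation that $h$ can have with white noise. Brownian scaling shows that this squared correlation is $4\tau rs\cdot n$. The condition thus reads $\Psi(g,s)\le4\tau r$, which explains~\eqref{eq:Psi}.

The Gaussian comparison only produces a function that fits most of the sample. A leave-one-out argument shows that its residuals are small in $\ell_2$, and a weighted discrepancy bound lets us remove them at negligible cost.

Section~\ref{sec:ensembles} proves the discrepancy bound. Sections~\ref{sec:gauss} and~\ref{sec:noise} develop the Gaussian tools. Section~\ref{sec:margin} treats the margin, and Section~\ref{sec:error} completes the proofs of the three theorems.

\section{Ensembles of Stumps}\label{sec:ensembles}

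All limits are taken along a sequence with $d\to\infty$ and $n/d\to\infty$, and ``with high probability'' means with probability $1-o(1)$. We set $w=\lceil\log^2d\rceil$.

An \emph{ensemble} is a finite linear combination $f$ of stumps, viewed as a function on $[0,1)^d$. Let $\|f\|$ be the infimum of the sum of absolute weights over its representations. Then $1/\gamma^*$ is the infimum of $\|f\|$ over ensembles that \emph{fit the sample}, meaning that $y_if(x_i)\ge1$ for all $i$. An ensemble is a sum of step functions of single coordinates, and $\TV(f)$ denotes the total absolute size of their jumps. Using one stump for each jump and one constant stump, we get
\begin{equation}\label{eq:norms}
\max\{\TV(f)/2,\ \|f\|_\infty\}\le\|f\|\le\TV(f)/2+\|f\|_\infty.
\end{equation}

A \emph{partition} $\cP$ cuts each of the $d$ copies of $[0,1)$ into finitely many half-open intervals, called cells. We write $\TV_\cP$ for the variation that ignores jumps at the cuts. An ensemble $h=\sum_jh_j(x^j)$ is \emph{$\theta$-flat for $\cP$} if every $h_j$ has mean zero on each of its cells and $|h_j|\le\theta/\sqrt d$. We identify such an $h$ with $(h_1,\dots,h_d)\in L_2[0,1)^d$, so that $\|h\|_2^2=\sum_j\|h_j\|_2^2=\E h(x)^2$.

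Let $k$ be the largest integer with $k2^k\le\sqrt d$. The partition $\cP_0$ cuts the first $k$ coordinates at the multiples of $2^{-k}$ and has no other cuts. Let $\bar\eta$ be the conditional expectation of $\eta$ given the $\cP_0$-cells of $x$. By martingale convergence, $\E|\eta-\bar\eta|\to0$. Comparing one uniform random variable with both $\eta(x)$ and $\bar\eta(x)$, we couple $y$ with a \emph{surrogate label} $\bar y$ such that
\begin{equation}\label{eq:surrogate}
\P[\bar y=1\mid x]=\bar\eta(x),\qquad \P[\bar y\ne y]=o(1).
\end{equation}

\subsection{The Convex Program}

Let $\psi(a)=\E(a-G)_+^2$. Then $\psi(a)=a\,m(a)+\Phi(a)$, $\psi'=2m$ and $\psi''=2\Phi>0$. Also,
\begin{equation}\label{eq:persp}
\Psi(g,s)=\E\Big[\eta\,s\,\psi\Big(\frac{1-g}{s}\Big)+(1-\eta)\,s\,\psi\Big(\frac{1+g}{s}\Big)\Big].
\end{equation}
Let $s\ge0$, and let $Y$ be a random variable that is conditionally independent of $y$ given $x$. We may replace $G$ by $yG$, and each label has conditional probability at least $\eta_0$. Hence
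\begin{equation}\label{eq:coercive}
\E(1-yY-sG)_+^2\ge\eta_0\,\E(1+|Y+sG|)^2\ge\eta_0(1+\E Y^2+s^2).
\end{equation}

\begin{lemma}\label{lem:program}
The function $\Psi$ has a unique minimizer on $\cA\times(0,\infty)$, and $\Psi^*>0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:program}]
The function is continuous, and it is convex by~\eqref{eq:persp}. By~\eqref{eq:coercive} it is at least $2\eta_0$, and on each sublevel set $\|g\|_2$, $s$ and $1/s$ are bounded. Sublevel sets are therefore weakly compact, and a minimizer exists. Since $\psi$ is strictly convex, $s\psi(z/s)$ is affine on a segment only if $z/s$ is constant there. Two minimizers must thus agree almost surely in both $(1-g)/s$ and $(1+g)/s$. Adding these shows that they have the same $s$, and then the same $g$.
\end{proof}

\subsection{Weighted Discrepancy}

\citet{CLZ26} prove their lower bound for stumps by showing, for a point set built from Hadamard matrices, that every signed weighting of the points is unbalanced on some stump. We need a Euclidean version of this property for random points.

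\begin{lemma}\label{lem:interp}
There is a universal constant $C$ such that, with high probability, for every $v\in\R^n$ there is an ensemble $f$ with $f(x_i)=v_i$ for all $i$ and $\|f\|\le C\sqrt{n/d}\,\|v\|_2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Define $\eps_0$ by $4\eps_0=8^{-3/2}/(2\sqrt{52})$. Let $L\ge2$ be a large constant and $K=\lceil Ln/d\rceil$. We may assume that $2\le K\le n$. We claim that, with high probability, for every $\lambda\in\R^n$ with $\|\lambda\|_2^2=K$ there are a coordinate $j$ and a half-open interval $I$ with
\begin{equation}\label{eq:disc}
\Big|\sum_{i:\,x_i^j\in I}\lambda_i\Big|>\eps_0.
\end{equation}
The indicator of $\{x^j\in I\}$ is the average of two stumps. So the claim says that the polytope $\{(F(x_i))_i:F\in\conv(\DS_d)\}$ has support function at least $\eps_0/\sqrt K$ on the unit sphere. It then contains the ball of that radius, which proves the lemma.

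Split each coordinate into $K$ equal bins. Let $A$ be the incidence matrix between the $M=Kd\ge Ln$ bins and the $n$ points. Suppose that~\eqref{eq:disc} fails for $\lambda$. Then $\|A\lambda\|_1\le\eps_0M$. Almost surely an interval can isolate any point, so also $\|\lambda\|_\infty\le\eps_0$. Round the entries of $\lambda$, independently and without bias, to adjacent multiples of $q=\eps_0\sqrt{K/n}$. The result $\lambda'$ lies in
\[
\cN=\{\lambda'\in q\Z^n:\ \|\lambda'\|_\infty\le1,\ K/4\le\|\lambda'\|_2^2\le4K\},
\]
and $\E\|A(\lambda'-\lambda)\|_2^2\le ndq^2=\eps_0^2M$. Hence some $\lambda'\in\cN$ has $\|A\lambda'\|_1\le2\eps_0M$. A volume bound gives $|\cN|\le C_0^n$, where $C_0$ does not depend on $L$.

Now fix $\lambda'\in\cN$. An entry $S$ of $A\lambda'$ is a sum of independent terms. Its variance lies in $[1/8,4]$, and its fourth central moment is at most $4+3\cdot4^2=52$. By H\"older's inequality, $\E|S|\ge\frac12\E|S-\E S|\ge4\eps_0$. Resampling $x_i^j$ changes $\|A\lambda'\|_1$ by at most $2|\lambda'_i|$, and the squares of these bounds sum to at most $16M$. McDiarmid's inequality gives
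\[
\P\big[\|A\lambda'\|_1\le2\eps_0M\big]\le\exp(-\eps_0^2M/2)\le\exp(-\eps_0^2Ln/2).
\]
For large $L$, a union bound over $\cN$ proves the claim.
\end{proof}

\section{Gaussian Background}\label{sec:gauss}

Let $\zeta,\zeta_1,\dots,\zeta_n$ be independent white noises on $L_2[0,1)^d$. That is, $\ip\zeta h=\sum_j\int h_j\,dB_j$ for independent Brownian motions $B_j$. Put $Z_i(h)=\ip{\zeta_i}h$ and $Zh=(Z_i(h))_{i\le n}$, and let $\xi\sim N(0,I_n)$. These objects are independent of each other and of the data. On a finite-dimensional subspace, $Z$ is a standard Gaussian matrix. We use Gordon's inequality in the following form.

\begin{lemma}[\citealp{Gor85}; see \citealp{TOH15}]\label{lem:gmt}
Let $\alpha$ and $\beta$ range over compact metric spaces. Let the finite-dimensional vectors $h_\alpha,\lambda_\beta$ and the real numbers $c_{\alpha\beta}$ depend continuously on them. For an independent standard Gaussian matrix $Z$ and vectors $\xi,\zeta$,
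\[
\P\Big[\min_\alpha\max_\beta\big(\ip{\lambda_\beta}{Zh_\alpha}+c_{\alpha\beta}\big)\le0\Big]
\le2\,\P\Big[\min_\alpha\max_\beta\big(\|h_\alpha\|_2\ip\xi{\lambda_\beta}+\|\lambda_\beta\|_2\ip\zeta{h_\alpha}+c_{\alpha\beta}\big)\le0\Big].
\]
\end{lemma}

\begin{lemma}\label{lem:gordon}
Let $\cH$ be compact and finite-dimensional, and let $\cU\subseteq\R^n$ be closed, both nonempty.
\begin{enumerate}
\item[(a)] $\P[\exists h\in\cH:Zh\in\cU]\le2\,\P[\exists h\in\cH:\dist(\|h\|_2\xi,\cU)\le\ip\zeta h]$.
\item[(b)] If $\cH$ is convex and $\cU=\{u:u_i\ge b_i\text{ for all }i\}$, then
\[
\P[\forall h\in\cH:Zh\notin\cU]\le2\,\P[\forall h\in\cH:\dist(\|h\|_2\xi,\cU)\ge\ip\zeta h].
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:gordon}]
For (a), we may assume that $\cU$ is compact by intersecting it with growing balls. Apply Lemma~\ref{lem:gmt} with the minimum over $(h,u)\in\cH\times\cU$, the maximum over unit vectors $\lambda$, and $c=-\ip\lambda u$. Then replace $\zeta$ by $-\zeta$.

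For (b), if $Z\cH$ misses $\cU$, then separation gives a unit vector $\lambda\ge0$ with $\max_h\ip\lambda{Zh-b}\le0$. Apply Lemma~\ref{lem:gmt} to $Z^\top$, and note that every such $\lambda$ satisfies $\ip\lambda{\|h\|_2\xi-b}\ge-\dist(\|h\|_2\xi,\cU)$.
\end{proof}

The next lemma transfers conclusions from $Z$ to the actual sample. A \emph{smooth loss} is a $C^3$ function $\ell\colon\R\to[0,1]$ whose first three derivatives are bounded.

\begin{lemma}\label{lem:compare}
Let $\cP$ refine $\cP_0$, let $g(x)$ depend only on the $\cP$-cells of $x$, and put $a_i=\bar y_ig(x_i)$. Let $\cH$ be a finite nonempty set of ensembles that are $\theta$-flat for $\cP$, where $\theta\ge1$. For every smooth loss $\ell$, every sample size $n\ge1$ and every $\beta\ge1$,
\[
\Big|\E\min_{h\in\cH}\frac1n\sum_i\ell(a_i+\bar y_ih(x_i))-\E\min_{h\in\cH}\frac1n\sum_i\ell(a_i+Z_i(h))\Big|
\le\frac{\log|\cH|}{\beta n}+\frac{C_\ell\,\beta^2\theta^3}{\sqrt d},
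\]
where $C_\ell$ depends only on the bounds on the derivatives of $\ell$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
For an array $U=(U_i(h))$, define
\[
\Lambda(U)=-\frac1{\beta n}\log\sum_{h\in\cH}\exp\Big(-\beta\sum_i\ell(a_i+U_i(h))\Big),
\]
and let $\mu$ be the distribution on $\cH$ proportional to the summands. The minimum average loss exceeds $\Lambda$ by an amount in $[0,\log|\cH|/(\beta n)]$, so it suffices to compare expectations of $\Lambda$. Writing $\partial_{ih}$ for the derivative in $U_i(h)$, we have $\partial_{ih}\Lambda=\mu(h)\ell'(a_i+U_i(h))/n$. Further differentiation gives
\begin{equation}\label{eq:derivs}
|\partial_{ih}\partial_{ih'}\Lambda|\le\frac{C\beta}n\big(\mu(h)\ind\{h=h'\}+\mu(h)\mu(h')\big),
\qquad
\sum_{h,h',h''}|\partial_{ih}\partial_{ih'}\partial_{ih''}\Lambda|\le\frac{C\beta^2}n.
\end{equation}
Let $v_{ij}(h)=\bar y_ih_j(x_i^j)$ and $U^t_i=\sqrt t\sum_jv_{ij}+\sqrt{1-t}\,Z_i$. For $0<t<1$,
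\[
\frac{d}{dt}\E\Lambda(U^t)=\frac12\sum_{i,h}\E\Big[\partial_{ih}\Lambda(U^t)\Big(\sum_j\frac{v_{ij}(h)}{\sqrt t}-\frac{Z_i(h)}{\sqrt{1-t}}\Big)\Big].
\]
Condition on all cells and surrogate labels. The $a_i$ are then fixed, and the vectors $v_{ij}$ are independent and centered. The covariance $\Gamma_{ij}(h,h')$ of $v_{ij}$ is the average of $h_jh'_j$ over the cell of $x_i^j$.

In the term containing $v_{ij}$, expand $\partial_{ih}\Lambda$ to first order around the array with $v_{ij}$ deleted. The constant term has expectation zero, and the linear term pairs the second derivatives with $\Gamma_{ij}$. Then put $v_{ij}$ back into the argument of these second derivatives. By~\eqref{eq:derivs}, each of the two steps has error $O(\beta^2(\theta/\sqrt d)^3/n)$. Summing over $i,j$ and using Gaussian integration by parts for $Z_i$, we obtain
\begin{equation}\label{eq:path}
\frac{d}{dt}\E\Lambda(U^t)=\frac12\sum_{i,h,h'}\E\big[\partial_{ih}\partial_{ih'}\Lambda(U^t)\,\Delta_i(h,h')\big]+O\Big(\frac{\beta^2\theta^3}{\sqrt d}\Big),
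\end{equation}
where $\Delta_i(h,h')=\sum_j\Gamma_{ij}(h,h')-\ip h{h'}$.

Now remove the conditioning. For fixed $h,h'$, the variables $\Gamma_{ij}(h,h')$ are independent and bounded by $\theta^2/d$, and $\Delta_i(h,h')$ is centered. By Hoeffding's lemma, $\E\exp(\sqrt d\,|\Delta_i(h,h')|/\theta^2)\le2\sqrt e$. Let $\mu_i$ be defined like $\mu$, but without example $i$. It is independent of $\Delta_i$, and $\mu\le e^\beta\mu_i$. Jensen's inequality therefore gives
\[
\E\sum_{h,h'}\mu(h)\mu(h')|\Delta_i(h,h')|\le\frac{\theta^2}{\sqrt d}\log\big(2\sqrt e\cdot e^{2\beta}\big)=O\Big(\frac{\beta\theta^2}{\sqrt d}\Big).
\]
The same bound holds for $\E\sum_h\mu(h)|\Delta_i(h,h)|$. By~\eqref{eq:derivs}, the right side of~\eqref{eq:path} is $O(\beta^2\theta^3/\sqrt d)$. Integrating over $t$ finishes the proof.
\end{proof}

\section{Total Variation and White Noise}\label{sec:noise}

We now compute how well a function of given variation and $L_2$ norm can correlate with $\zeta$. For a Brownian motion $B$ and an interval $I$, let
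\[
S(I)=\sup_\chi\Big(\int_I\chi\,dB-\TV(\chi)-\frac12\int_I\chi^2\Big),
\]
where $\chi$ ranges over step functions on $I$ and $\TV$ counts interior jumps. Define $S_0(I)$ in the same way with $\TV_0(\chi)$, the variation of $\chi$ extended by zero outside $I$. Put $V(T)=\E S([0,T])$ and $V_0(T)=\E S_0([0,T])$. Rescaling time and $\chi$ gives, for $a,b>0$,
\begin{equation}\label{eq:scaling}
\E\sup_\chi\Big(\int_I\chi\,dB-a\,\TV(\chi)-\frac b2\int_I\chi^2\Big)=\frac{V(|I|/a^2)}b.
\end{equation}

\begin{lemma}\label{lem:tau}
The function $V$ is bounded on bounded sets. As $T\to\infty$, both $V(T)/T$ and $V_0(T)/T$ converge to the same finite positive limit, which we denote by $\tau^2/2$.
\end{lemma}

By convex duality, $2S(I)$ is the energy of the taut string that stays within distance one of $B$. Thus $\tau$ is the constant of \citet{LS15}, which \citet{LP24} evaluated as $\pi/\sqrt{24}$. We do not use these facts, and prove the lemma directly.

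\begin{proof}[Proof of Lemma~\ref{lem:tau}]
Let $T\le1$. Let $B_l$ be the linear interpolation of $B$ on $2^l$ equal subintervals of $[0,T]$, and let $l^*$ be the first $l$ with $\|B-B_l\|_\infty\le1$. Summation by parts gives $\int\chi\,d(B-B_{l^*})\le\TV(\chi)$, and hence $S([0,T])\le\frac12\int(B_{l^*}')^2$. For fixed $l$, the integral $\int(B_l')^2$ is chi-squared with $2^l$ degrees of freedom. The tail bound for a Brownian bridge gives $\P[l^*>l]\le2^{l+1}\exp(-2^{l+1})$. By Cauchy--Schwarz, $V$ is bounded on $(0,1]$.

Restricting a function to two subintervals shows that $V$ is subadditive. So $V$ is bounded on bounded sets and $V(T)/T$ has a finite limit. Concatenation shows that $V_0$ is superadditive, and constant functions show that $V_0(1)>0$. Since $V\ge V_0$, the limit is positive.

It remains to bound $V_0$ from below. Fix an integer $u\ge1$ and let $T>2u$. For $l\in\{0,\dots,u-1\}$, cutting $\chi$ at $l$ and $T-l$ shows that
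\[
\int\chi\,dB-\TV(\chi)-\frac12\int\chi^2\le S([0,l])+S([T-l,T])+S_0([0,T])+|\chi(l+)|+|\chi((T-l)-)|.
\]
Here $|\chi(l+)|\le\TV(\chi|_{(l,l+1)})+\frac12\int_l^{l+1}\chi^2+\frac12$, and similarly at the other end. Average over $l$ and apply~\eqref{eq:scaling} with $a=b=1+1/u$. This yields $V(T/a^2)/a\le V_0(T)+2uV(1)+1$. Divide by $T$, let $T\to\infty$, and then let $u\to\infty$.
\end{proof}

\subsection{Upper Bound}

For $r,s\ge0$, put $\omega_\delta(r,s)=2\sqrt{\tau rs}+\delta(r+s)$. Also put $r_\cP(h)=\TV_\cP(h)\sqrt d/n$.

\begin{lemma}\label{lem:width-upper}
Fix $\delta>0$, and let $\cP$ have $o(n)$ cells in total. With high probability, all tuples $h$ of step functions satisfy $\ip\zeta h\le\sqrt n\,\omega_\delta(r_\cP(h),\|h\|_2)$. The failure probability is bounded uniformly over partitions with a given bound on the number of cells.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:width-upper}]
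Fix $\alpha>0$, let $a=\alpha\sqrt{d/n}$, and let $X=\sup_{\|h\|_2\le1}(\ip\zeta h-a\TV_\cP(h))$. By homogeneity, $X^2/2=\sup_h(\ip\zeta h-a\TV_\cP(h)-\|h\|_2^2/2)$, and this supremum splits over the cells. By Lemma~\ref{lem:tau}, for each $\eps>0$ there is $C_\eps$ with $2V(T)\le(\tau^2+\eps)T+C_\eps$ for all $T$. The cells have total length $d$, so~\eqref{eq:scaling} gives
\[
\E X^2=\sum_{I}2V(|I|/a^2)\le(\tau^2+\eps)\,n/\alpha^2+o(n).
\]
As a supremum of Gaussians of variance at most one, $X$ has variance at most one. Hence $X\le\sqrt n(\tau/\alpha+\delta/2)$ with high probability. On this event, every $h$ with $r_\cP(h)=r$ and $\|h\|_2=s$ satisfies $\ip\zeta h\le\sqrt n(\alpha r+\tau s/\alpha+\delta s/2)$. By homogeneity and compactness of $\{r+s=1\}$, a fixed finite set of values of $\alpha$ achieves $\min_\alpha(\alpha r+\tau s/\alpha)\le2\sqrt{\tau rs}+\delta(r+s)/2$ for all $r,s\ge0$. Take a union bound over this set.
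\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{lem:width-lower}
Fix $r,s>0$ and $0<W<2\sqrt{\tau rs}$. There are a constant $\theta\ge1$ and deterministic compact convex sets $\cH$, in subspaces of dimension $O(n)$, such that:
\begin{itemize}
\item Every $h\in\cH$ is $\theta$-flat for $\cP_0$ and has $\TV(h)\le rn/\sqrt d$.
\item With high probability, some $h\in\cH$ has $\|h\|_2=s+o(1)$ and $\ip\zeta h\ge W\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:width-lower}]
Choose $0<\tau'<\tau$ and $0<r'<r$ with $W^2<4\tau'r's$. Then choose $T$ with $V_0(T)>\tau'^2T/2$. By continuity of $B$ and monotone convergence, this inequality survives when the supremum defining $S_0$ is restricted to a suitable finite symmetric set of step functions with jumps on a common uniform grid. Let $\chi$ be the maximizer in this set. It is almost surely unique, so its distribution is symmetric. Define $A,D,E$ by
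\[
AT=\E\int\chi\,dB,\qquad DT=\E\,\TV_0(\chi),\qquad ET=\E\int\chi^2.
\]
Then $A\ge D+E/2+\tau'^2/2\ge D+\tau'\sqrt E$. In particular $D,E>0$ and $A^2\ge4\tau'D\sqrt E$.

Divide each coordinate $j$ with $k<j\le d$ into $b$ equal blocks, where
\[
b=\Big\lfloor\frac{r'\sqrt E}{sTD}\cdot\frac nd\Big\rfloor\to\infty.
\]
After rescaling a block to $[0,T]$, the noise $\zeta$ on it defines a standard Brownian motion and hence a copy of $\chi$. Let $h$ equal $\lambda\chi$ on each block, with $\lambda=s/\sqrt{dE}$, and let $h_j=0$ for $j\le k$. The blocks are i.i.d.\ and $k=o(d)$. By the law of large numbers, with high probability and up to factors $1+o(1)$,
\[
\|h\|_2^2=\lambda^2dE=s^2,\qquad
\TV(h)\le\lambda dbTD=\frac{r'n}{\sqrt d},\qquad
\ip\zeta h=\lambda d\sqrt{bT}A\ge\sqrt{4\tau'r'sn}.
\]
Finally, subtract from each $h_j$ its mean $c_j$. By symmetry, $\E\sum_jc_j^2=O(d\lambda^2/b)=o(1)$. So with high probability this changes $\|h\|_2$ by $o(1)$ and $\ip\zeta h$ by $o(\sqrt d)$. It leaves $\TV(h)$ unchanged and makes $h$ $\theta$-flat for $\cP_0$, for a constant $\theta$. Let $\cH$ consist of all ensembles that satisfy the first property and jump only at the $O(db)=O(n)$ rescaled grid points.
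\end{proof}

\section{The Maximum Margin}\label{sec:margin}

\subsection{Lower Bound}

\begin{theorem}[Theorem~\ref{thm:main} restated, lower bound on the margin]\label{thm:construct}
For every $\eps>0$, with high probability, $\gamma^*\ge(8\tau/\Psi^*-\eps)\sqrt d/n$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Fix $r>\Psi^*/(4\tau)$ and put $s=s^*$. It suffices to fit the sample with an ensemble of norm $(r/2+o(1))n/\sqrt d$. By continuity of $\Psi$, we can fix an ensemble $g$ with dyadic thresholds and a number $W>0$ such that
\[
\E(1-yg(x)-sG)_+^2<W^2<4\tau rs.
\]
Eventually $g$ depends only on the cells of $\cP_0$. Let $\cH$ be given by Lemma~\ref{lem:width-lower}, let $a_i=\bar y_ig(x_i)$, and let $\cU=\{u:a_i+u_i\ge1\text{ for all }i\}$. By~\eqref{eq:surrogate} and the law of large numbers, $\dist(s\xi,\cU)^2/n$ tends in probability to $\E(1-yg-sG)_+^2$. Changing $s$ by $o(1)$ does not affect this limit. Lemma~\ref{lem:gordon}(b), applied conditionally on the data, shows that with high probability some $h\in\cH$ has $Zh\in\cU$.

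Let $\cH'\subseteq\cH$ be a $(1/w)$-net in $\|\cdot\|_2$ with $\log|\cH'|=O(n\log w)$. On the span of $\cH$, the operator norm of $Z$ is $O(\sqrt n)$ with high probability. For the smooth loss $\ell(z)=1-\exp(-(1-z)_+^4)$, it follows that $\E\min_{h\in\cH'}\frac1n\sum_i\ell(a_i+Z_i(h))\to0$. Lemma~\ref{lem:compare} with $\beta=w$, followed by~\eqref{eq:surrogate}, gives
\begin{equation}\label{eq:erm}
\E\min_{h\in\cH'}\frac1n\sum_i\ell\big(y_i(g+h)(x_i)\big)\to0.
\end{equation}

Let $\hat h$ attain this minimum, and let $\rho_i=(1-y_i(g+\hat h)(x_i))_+$ be its residuals. Let $\hat h^{(i)}$ be a minimizer computed without example $i$. On the other examples, $\hat h$ has total loss at least that of $\hat h^{(i)}$. So on example $i$ its loss is at most that of $\hat h^{(i)}$. The loss is strictly increasing in the residual, and therefore
\[
\rho_i\le1+\|g\|_\infty+|\hat h^{(i)}(x_i)|.
\]
Every $\theta$-flat $h$ has $\E h(x)^4\le3\theta^4$, and $\hat h^{(i)}$ is independent of $x_i$. Hence $\E\rho_i^4=O(1)$. By~\eqref{eq:erm}, the residual at a uniformly random index tends to zero in probability. Together these facts give $\E\|\rho\|_2^2=o(n)$.

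By Lemma~\ref{lem:interp}, with high probability there is an ensemble $f_0$ with $f_0(x_i)=y_i\rho_i$ for all $i$ and $\|f_0\|=o(n/\sqrt d)$. Then $g+\hat h+f_0$ fits the sample. By~\eqref{eq:norms} and $d=o(n)$, its norm is at most
\[
\|g\|+\frac{rn}{2\sqrt d}+\theta\sqrt d+\|f_0\|=\Big(\frac r2+o(1)\Big)\frac n{\sqrt d}.\qedhere
\]
\end{proof}

\subsection{Upper Bound}

For the other direction we prove a structural statement about every ensemble of norm $O(n/\sqrt d)$ that fits the sample. It will determine the error as well as the margin. It involves a truncated version of the numerator in~\eqref{eq:Psi},
\[
L_\delta(g,s)=\sup_{Q>0}\Big(\E\min\big\{(1-2\delta-yg(x)-sG)_+^2,\ Q\big\}-3\delta Q\Big).
\]

\begin{theorem}\label{thm:structure}
Fix $r_0>0$ and $\delta\in(0,1/2)$. With high probability, for every ensemble $f$ that fits the sample and has $\|f\|\le r_0n/\sqrt d$, there are an ensemble $g$ and a number $s\ge0$ such that:
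\begin{enumerate}
\item[(i)] The laws of $yf(x)$ and $yg(x)+sG$ are within L\'evy distance $2\delta$.
\item[(ii)] $L_\delta(g,s)\le\omega_\delta(r,s)^2$, where $r=2\|f\|\sqrt d/n+\delta$.
\end{enumerate}
\end{theorem}

We first reduce the statement to a finite family.

\begin{lemma}\label{lem:family}
For each $r_0>0$ there is a deterministic family $\cF$ of triples $(\cP,g,h)$ with the following properties.
\begin{enumerate}
\item[(a)] The partition $\cP$ refines $\cP_0$ and has $d+O(n/w)$ cells. The ensemble $g$ depends only on the $\cP$-cells, and $h$ is $w$-flat for $\cP$.
\item[(b)] $\log|\cF|=O(nw\log d)$, and only $e^{o(n)}$ different pairs $(\cP,g)$ occur.
\item[(c)] With high probability, for every ensemble $f$ with $\|f\|\le r_0n/\sqrt d$ there is a triple in $\cF$ such that $r_\cP(h)\le2\|f\|\sqrt d/n+o(1)$, and $\min\{|f-g-h|,1\}$ has mean $o(1)$ both on the sample and in the population. The $o(1)$ terms are uniform in $f$.
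\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $N$ be the power of two in $[nd^2,2nd^2)$. Let $q=1/(w\sqrt d)$ and $K=\lceil(2r_0+2)nw\rceil$. Consider all expressions
\begin{equation}\label{eq:discrete}
\tilde f(x)=qc+q\sum_{l=1}^{K'}\pm\ind\{x^{j_l}\ge t_l\},\qquad K'\le K,\quad c\in\Z,\ |c|\le K,\quad t_l\in\Big\{\frac1N,\dots,\frac{N-1}N\Big\}.
\end{equation}
Up to the order of the terms, there are at most $(2K+1)\binom{2dN+K}K=\exp(O(nw\log d))$ of them. Each expression gives one triple, as follows.

\textbf{The triples.} In each coordinate, list the thresholds of $\tilde f$ in increasing order, with multiplicity, and cut at every $w^2$-th one. Add the cuts of $\cP_0$. The resulting partition $\cP$ has at most $J=\lceil K/w^2+\sqrt d\rceil=\Theta(n/w)$ cuts, all at multiples of $1/N$. Let $\tilde g$ be the conditional expectation of $\tilde f$ given the cells, and let $h=\tilde f-\tilde g$. Fewer than $w^2$ thresholds lie in the interior of any cell, and $w^2q=w/\sqrt d$. Hence $h$ is $w$-flat. Also $\TV_\cP(h)\le\TV(\tilde f)$.

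Write $\tilde g=\tilde g(0)+\sum_j\tilde g_j$ with $\tilde g_j(0)=0$. We obtain $g$ by rounding $\tilde g(0)$ and all values of the $\tilde g_j$ to the nearest multiples of $q/d$. Then $\|g-\tilde g\|_\infty\le q$, and (a) holds.

Averaging over cells increases neither the supremum norm nor the variation, so $|\tilde g(0)|\le2Kq$ and $\TV(\tilde g)\le Kq$. Given $\cP$, the function $g$ is determined by $g(0)$ and its jumps. In units of $q/d$, these form an integer vector with at most $J+1$ entries and $\ell_1$ norm $O(Kd)$. There are $\exp(O(J\log d))$ such vectors, and $\binom{dN}{\le J}=\exp(O(J\log d))$ choices of $\cP$. As $J\log d=o(n)$, this proves (b).

\textbf{Approximation.} Call a sample point isolated if, in each of the $d$ coordinates, it shares its grid interval of length $1/N$ with no other sample point. The expected fraction of points that are not isolated is at most $dn/N\le1/d$. So this fraction is $o(1)$ with high probability.

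Given $f$, choose a representative in each grid interval, using a sample value whenever there is one. Let $f'$ be obtained by evaluating $f$ at the representatives. Then $f'=f$ at isolated points, $\E|f'-f|\le\TV(f)/N=o(1)$, and $\TV(f')\le\TV(f)$.

Write $f'=f'(0)+\sum_j(f_j^+-f_j^-)$, where the $2d$ functions $f_j^\pm$ are nondecreasing and their variations sum to $\TV(f')$. Replace each of them by $q\lfloor f_j^\pm/q+U_j^\pm\rfloor$, with independent uniform $U_j^\pm\in[0,1)$. At every point, the total error has mean zero and variance at most $dq^2/2=1/(2w^2)$. Thus, for some choice of the $U_j^\pm$, the mean squared errors on the sample and in the population sum to at most $1/w^2$. Finally, round $f'(0)$ to a multiple of $q$. The result is a sum of $K'$ jumps of size $q$, where $qK'\le\TV(f)+2dq$. By~\eqref{eq:norms} it has the form~\eqref{eq:discrete}. Since $dq=o(n/\sqrt d)$, its triple satisfies (c).
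\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\ell$ be a nonincreasing smooth loss that equals $1$ on $(-\infty,1-2\delta]$ and $0$ on $[1-\delta,\infty)$. Call a triple in $\cF$ \emph{bad} if
\[
L_\delta(g,\|h\|_2)>\omega_\delta(r_\cP(h),\|h\|_2)^2.
\]
We show that no bad triple comes close to fitting the sample. Fix $(\cP,g)$ such that the set $\cH$ of those $h$ which complete it to a bad triple is nonempty. All estimates below are uniform in $(\cP,g)$.

\textbf{The Gaussian model.} Let $a_i=\bar y_ig(x_i)$ and $\cU=\{u:\frac1n\sum_i\ell(a_i+u_i)\le\delta\}$. If $u\in\cU$, then $a_i+u_i>1-2\delta$ for all but at most $\delta n$ indices. Hence, for all $s\ge0$ and $Q>0$,
\[
\frac1n\dist(s\xi,\cU)^2\ge\frac1n\sum_i\min\{(1-2\delta-a_i-s\xi_i)_+^2,\ Q\}-\delta Q.
\]
Apply the Vapnik--Chervonenkis theorem for halfplanes to the points $(a_i,\xi_i)$, and use~\eqref{eq:surrogate}. With high probability, simultaneously for all $s$, the empirical distribution function of $a_i+s\xi_i$ is uniformly within $2\delta$ of the distribution function of $yg(x)+sG$. The summand above is a monotone function of $a_i+s\xi_i$ with values in $[0,Q]$. Therefore
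\[
\dist(s\xi,\cU)^2\ge nL_\delta(g,s)\qquad\text{for all }s\ge0.
\]
By Lemma~\ref{lem:width-upper} and the definition of a bad triple, with high probability every $h\in\cH$ has $\dist(\|h\|_2\xi,\cU)>\ip\zeta h$. Lemma~\ref{lem:gordon}(a), applied conditionally on the data, now gives
\[
\E\min_{h\in\cH}\frac1n\sum_i\ell(a_i+Z_i(h))\ge\delta-o(1).
\]

\textbf{The actual sample.} Apply Lemma~\ref{lem:compare} with $\theta=w$ and $\beta=w^2$. Its error term is $O(w^{-1}\log d+w^7/\sqrt d)=o(1)$. So the random variable
\[
\min_{h\in\cH}\frac1n\sum_i\ell\big(\bar y_i(g+h)(x_i)\big)
\]
has mean at least $\delta-o(1)$. One example changes it by at most $1/n$. By McDiarmid's inequality, it exceeds $\delta/2$ except with probability $e^{-\Omega(n)}$. There are $e^{o(n)}$ pairs $(\cP,g)$, so with high probability every bad triple has average loss above $\delta/2$.

Now let $f$ be as in the theorem. Take its triple from Lemma~\ref{lem:family}(c) and put $s=\|h\|_2$. With high probability only $o(n)$ surrogate labels differ from the true ones, so the triple has average loss $o(1)$. It is therefore not bad. Since $\omega_\delta$ increases with $r$, we get (ii).

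For (i), apply Lemma~\ref{lem:compare} to one example, the family $\{h\}$, $\beta=1$, and all translates of $\ell$. This shows that the laws of $\bar y(g+h)(x)$ and $\bar yg(x)+sG$ are within L\'evy distance $\delta+o(1)$. Lemma~\ref{lem:family}(c) and~\eqref{eq:surrogate} then give (i).
\end{proof}

\section{The Test Error}\label{sec:error}

It remains to let $\delta\to0$. The functions $g$ from Theorem~\ref{thm:structure} need not be bounded in $L_2$, so we pass to a limit in distribution.

\begin{lemma}\label{lem:compact}
Let $\delta_n\to0$ and $r_n\to r<\infty$. Let ensembles $g_n$ and numbers $s_n\ge0$ satisfy $L_{\delta_n}(g_n,s_n)\le\omega_{\delta_n}(r_n,s_n)^2$. Then, along a subsequence, $s_n\to s\in(0,\infty)$ and $(x,y,g_n(x))$ converges in law to some $(x,y,Y)$. The variable $Y$ is conditionally independent of $y$ given $x$, and
\begin{equation}\label{eq:sandwich}
\Psi^*\le\frac{\E(1-yY-sG)_+^2}s\le4\tau r.
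\end{equation}
If $4\tau r=\Psi^*$, then $s=s^*$ and $Y=g^*(x)$ almost surely.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Given $x$, the event $yg_n(x)=-|g_n(x)|$ has probability at least $\eta_0$. Intersect it with $\{G\le-1\}$ and take $Q=s_n^2$, or intersect it with $\{G\le0\}$ and take any $Q>0$. This gives
\[
L_{\delta_n}(g_n,s_n)\ge\Big(\frac{\eta_0}7-3\delta_n\Big)s_n^2
\qquad\text{and}\qquad
L_{\delta_n}(g_n,s_n)\ge Q\Big(\frac{\eta_0}2\P[g_n(x)^2\ge Q]-3\delta_n\Big).
\]
Since $\omega_{\delta_n}(r_n,s_n)^2\le8\tau r_ns_n+2\delta_n^2(r_n+s_n)^2$, the first inequality bounds $s_n$. The second then shows that $g_n(x)$ is tight.

Pass to a subsequence on which $s_n\to s$ and $(x,g_n(x))$ converges in law to $(x,Y)$. The law of $x$ is fixed, and $\eta$ is an $L_1$ limit of bounded continuous functions. Hence the convergence extends to $(x,y,g_n(x))$, with $\P[y=1\mid x,Y]=\eta(x)$. Letting $n\to\infty$ for fixed $Q$, and then $Q\to\infty$, gives $\E(1-yY-sG)_+^2\le4\tau rs$. By~\eqref{eq:coercive}, $s>0$ and $Y\in L_2$.

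Next we show that $\E[Y\mid x]\in\cA$. Fix $l$ and write $g_n=\sum_{j\le l}g_{n,j}(x^j)+R_n$, where each $g_{n,j}$ has median zero and $R_n$ depends only on later coordinates. Suppose that $\P[|g_n|\le T]\ge1-\eps>1/2$. Conditioning on the other coordinates shows that $g_{n,j}$ lies in some interval of length $2T$ with probability at least $1-\eps$. This interval contains the median. So each $g_{n,j}$ is tight, and then so is $R_n$.

Along a further subsequence we obtain a representation $Y=\sum_{j\le l}Y_j+R$, in which $(x^1,Y_1),\dots,(x^l,Y_l)$ and $R$ are independent. Independent summands of a square-integrable variable are square-integrable. Thus
\[
\E[Y\mid x^1,\dots,x^l]=\sum_{j\le l}\E[Y_j\mid x^j]+\E R\in\cA.
\]
Martingale convergence in $L_2$ gives $\E[Y\mid x]\in\cA$.

Finally, by Jensen's inequality conditionally on $x$, the middle term of~\eqref{eq:sandwich} is at least $\Psi(\E[Y\mid x],s)\ge\Psi^*$. If equality holds throughout, then strict convexity of $\psi$ gives $Y=\E[Y\mid x]$, and Lemma~\ref{lem:program} gives $(Y,s)=(g^*(x),s^*)$.
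\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:approx}]
Fix $\kappa\ge1$ and $r_0>\kappa\Psi^*/(8\tau)$. If $\delta_n\to0$ slowly enough, then with high probability the conclusion of Theorem~\ref{thm:construct} holds with $\eps=\delta_n$, and that of Theorem~\ref{thm:structure} holds with $\delta=\delta_n$. It suffices to prove the assertions along every deterministic sequence of such samples, and for every choice of classifiers $F_n$ with the required margins.

The ensemble $f_n=F_n/\gamma(F_n)$ fits the sample and has $\|f_n\|\le1/\gamma(F_n)$, which is eventually at most $r_0n/\sqrt d$. Apply Theorem~\ref{thm:structure} and Lemma~\ref{lem:compact} with
\[
r_n=\frac{2\sqrt d}{n\,\gamma(F_n)}+\delta_n.
\]
Every subsequence has a further subsequence on which $r_n\to r$, inequality~\eqref{eq:sandwich} holds, and $yf_n(x)$ converges in law to $yY+sG$. This limit has no atoms, so
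\begin{equation}\label{eq:limit}
\er(F_n)\to\P[yY+sG\le0].
\end{equation}

Suppose first that $\gamma(F_n)\ge(1-\eps_n)\gamma^*$. Theorem~\ref{thm:construct} gives $4\tau r\le\Psi^*$, so equality holds in~\eqref{eq:sandwich}. Hence $n\gamma^*/\sqrt d\to2/r=8\tau/\Psi^*$, and $(Y,s)=(g^*(x),s^*)$ in~\eqref{eq:limit}. These limits do not depend on the subsequence, which proves Theorem~\ref{thm:main}.

Suppose instead that $\gamma(F_n)\ge\gamma^*/\kappa$. Then $4\tau r\le\kappa\Psi^*$. With $D=\kappa\Psi^*/\eta_0$, inequalities~\eqref{eq:coercive} and~\eqref{eq:sandwich} give $1+\E Y^2\le Ds$. So $s\ge1/D$ and $\E(Y/s)^2\le D^2$. Given $(x,Y)$, each sign of $Y+sG$ has probability at least $\Phi(-|Y|/s)$. For every $T>0$, the limit in~\eqref{eq:limit} therefore exceeds $\E\min\{\eta,1-\eta\}$ by at least
\[
\E\big[|2\eta-1|\,\Phi(-|Y|/s)\big]\ge\Phi(-T)\big(\E|2\eta-1|-D^2/T^2\big).
\]
For large $T$ this is positive and depends only on $\kappa$ and $\eta$. Taking $c$ to be half of it proves Theorem~\ref{thm:approx}.
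\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $\sigma$ be the target stump. By~\eqref{eq:persp} and Jensen's inequality, replacing $g$ by $\E[\sigma g]\,\sigma$ does not increase $\Psi(g,s)$. So $g^*$ is a multiple of $\sigma$. Writing $s=1/t$ and $g=(u/t)\sigma$, we have
\[
\Psi(g,s)=\frac{(1-p)\psi(t-u)+p\,\psi(t+u)}t,\qquad \P[yg(x)+sG\le0]=p+(1-2p)\Phi(-u).
\]
The change of variables is smooth and invertible, so by convexity the minimizer is the only stationary point. Stationarity in $u$ is the first equation of~\eqref{eq:system}. Call its common value $\nu$. Since $\psi(a)=a\,m(a)+\Phi(a)$, stationarity in $t$ reads
\[
4t\nu=2t\nu+(1-p)\Phi(t-u)+p\,\Phi(t+u).
\]
Dividing by $\nu$ gives the second equation.

Put $a=u-t$ and $b=u+t$, so that
\[
\frac{m(-a)}{m(b)}=\frac p{1-p},\qquad b=a+\frac{\Phi(-a)}{m(-a)}+\frac{\Phi(b)}{m(b)}.
\]
The function $m$ is positive and increasing, so $p<1/2$ implies $u>0$. Hence $b>0$, and the last fraction is at most $1/m(0)$. If $a$ were bounded above along a sequence $p\to0$, then the second equation would bound $b$, contradicting the first. Thus $a\to\infty$. Now $\Phi(-a)\sim\phi(a)/a$ and $m(-a)\sim\phi(a)/a^2$. The second equation gives $b\sim2a$, so $u\sim3a/2$. The first gives $\log p\sim-a^2/2$. We conclude that
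\[
\log\cE(p)\sim-\frac{u^2}2\sim\frac94\log p.\qedhere
\]
\end{proof}

\end{document}
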